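# Lévy Random Field Posteriors over Large Regions: Boundary Effects and Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study Poisson point patterns whose intensity is a kernel mixture of a possibly inhomogeneous Lévy random field. The kernel is bounded and has bounded range, the Lévy measure satisfies moment and nondegeneracy conditions met by gamma, beta and generalized gamma fields, and the data come from the model. In the plane, at all parameter values, we prove that the posterior has no phase transition in the following sense: no boundary condition appreciably changes its local distributions at more than a vanishing fraction of sites. It follows that one run of the Gibbs sampler, started from singleton clusters, estimates bounded local posterior expectations to any prescribed site-averaged accuracy in a number of sweeps that does not depend on the size of the region. In higher dimensions the same holds for homogeneous models at all but countably many intensities. A planar gamma example shows that the first conclusion can fail for periodic data.

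## 1 Introduction and Overview

Wolpert and Ickstadt (1998a) introduced the Inverse Lévy Measure (ILM) algorithm as a tool for computing posterior distributions. Their main application was to spatial point patterns whose intensity is a kernel mixture of a Lévy random field (Wolpert and Ickstadt, 1998b). There an ILM draw is one step of a Gibbs sweep, and the work in a sweep is roughly proportional to the area studied. Whether the method is suited to large regions therefore depends on whether the *number* of sweeps must also grow.

Independence in the prior does not settle this. Under the posterior, neighbouring jumps of the field compete to explain the same points, and the competition can propagate over arbitrary distances. We exhibit a Poisson/gamma model and a periodic data set for which the posterior has long-range order, like a crystal. A general theorem must therefore use the randomness of the data.

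We prove that in the plane this long-range order does not occur for data from the model. The assumptions, (L1)–(L4) below, require a bounded kernel of bounded range and some moment and nondegeneracy bounds. They involve no weak dependence, identifiability or stationarity, and no parameter needs to be small. Averaged over a large square, local posterior distributions are insensitive to the true boundary condition (Theorem 1), and even to one chosen by an adversary who has seen the data (Theorem 2). As a result the Gibbs sampler attains any given site-averaged accuracy in a bounded number of sweeps (Theorem 3). In higher dimensions these results hold for homogeneous models outside a countable set of intensities.

The guarantee concerns local distributions, and is not a total variation bound for the whole field. The bound on the number of sweeps is uniform in the region but far too large for numerical use. Hyperparameters are taken as known, and untempered stable fields and kernels of unbounded support are not covered.

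Section 2 describes the model and the idea of the proof. Section 3 gives the gamma example and section 4 the general results. Earlier work is compared in section 5, section 6 concludes, and three appendices contain the proofs of the theorems.

## 2 Posteriors as Random Partitions

### 2.1 *The Model*

The region is $W=[0,N)^d$ with $N\in\mathbb N$, and its unit lattice cubes are called *sites*. Distances are in the maximum norm, $E^t$ is the closed $t$-neighbourhood of $E$, and $|E|$ is volume or cardinality. We write $\|\cdot\|$ for total variation distance.

Let $X$ be a nonnegative Lévy random field on $\mathbb R^d$ without drift, with Lévy measure $\nu_s(du)\,ds$. Given $X$, the data $Y$ form a Poisson process on $W$ with intensity
$$\Lambda(x)=\int k(x,s)\,X(ds).$$
Put $\bar k(s)=\int_W k(x,s)\,dx$ and $\kappa_j(s)=\int u^je^{-u\bar k(s)}\nu_s(du)$. We assume throughout that, for some $M\ge1$:

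- **(L1)** $0\le k\le M$, and $k(x,s)=0$ when $|x-s|>1/2$.
- **(L2)** $\int(u+u^2)\,\nu_s(du)\le M$ for all $s$.
- **(L3)** $\kappa_{j+1}(s)\le Mj\,\kappa_j(s)$ for all $s$ and $j\ge1$.
- **(L4)** $\int k(x,s)\kappa_1(s)\,ds\ge1/M$ for all $x\in W$.

Any bounded range reduces to $1/2$ by a change of units. We also fix an integer $\ell\ge1$, the radius of the local features of interest. Constants $C,c>0$ depend only on $d,M,\ell$ unless stated otherwise. From (L1) and (L2),
$$\mathrm E|Y\cap E|+\operatorname{Var}|Y\cap E|\le C|E|.\tag{1}$$

### 2.2 *Clusters*

Each jump $(u,s)$ of $X$ emits a Poisson process with intensity $uk(\cdot,s)$. The nonempty sets emitted are the *clusters*, and the emitting jump is the *parent*. Clusters have diameter at most 1. They form a Poisson process $\Xi$ on the finite subsets of $W$, whose intensity $\mu$ has density
$$w(B)=\int\kappa_{|B|}(s)\prod_{x\in B}k(x,s)\,ds$$
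with respect to $dx_1\cdots dx_{|B|}/|B|!$. The posterior of $\Xi$ given $Y=y$ is therefore the following law on partitions $\xi$ of $y$ (compare Lo and Weng, 1989):
$$\pi(\xi\mid y)=\frac1{Z(y)}\prod_{B\in\xi}w(B).\tag{2}$$
Given $\Xi$,
$$X=X^*+\sum_{B\in\Xi}u_B\delta_{s_B}\tag{3}$$
with independent terms. Here $X^*$ has Lévy measure $e^{-u\bar k(s)}\nu_s(du)\,ds$, and $(u_B,s_B)$ has law proportional to $u^{|B|}e^{-u\bar k(s)}\prod_{x\in B}k(x,s)\,\nu_s(du)\,ds$.

Let $n_x$ be the number of data points within distance 1 of $x$, including $x$. We have $1/M\le w(\{x\})\le M^2$. Also $w(B\cup\{x\})\le M^2|B|\,w(B)$, and the left side vanishes unless $B$ lies within distance 1 of $x$. Hence $Z(y)\le M^2n_xZ(y\setminus\{x\})$. Removing points one at a time gives, for $F\subset y$,
$$\pi(\text{every point of }F\text{ is a singleton}\mid y)\ge\prod_{x\in F}(M^3n_x)^{-1}.\tag{4}$$
By (1), each site $v$ satisfies
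$$\mathrm E\sum_{x\in Y\cap v}\log(M^3n_x)\le C.\tag{5}$$

### 2.3 *Boundary Conditions*

A *cube* $Q\subset W$ will be a cubical union of sites whose side $R$ is a power of two. Its outermost layer of sites is $\partial Q$. Let $\Xi_Q$ consist of the clusters contained in $Q$, let $Y^Q$ be their union, and put
$$A_Q=(Y\cap Q)\setminus Y^Q\subset\partial Q .$$
Formula (2) yields a *Markov property*: given $Y$ and all clusters not contained in $Q$, the law of $\Xi_Q$ is $\pi(\cdot\mid Y^Q)$. A boundary condition is thus a choice of the points of $\partial Q$ that are claimed from outside.

For a site $v$, let $\pi_v(\cdot\mid y)$ be the law, under $\pi(\cdot\mid y)$, of the family of clusters that meet $v^\ell$. By (3), this family determines the conditional law of $X$ on $v^{\ell-1}$. Total variation bounds for $\pi_v$ therefore apply to the field as well.

Call $v$ *deep* in $Q$ if $v^{\ell+2}\subset Q$. The largest total effect of a boundary condition is
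$$I(Q,Y)=\max_{A\subset Y\cap\partial Q}\ \sum_{v\text{ deep in }Q}\big\|\pi_v(\cdot\mid(Y\cap Q)\setminus A)-\pi_v(\cdot\mid Y)\big\|.$$

### 2.4 *The Key Idea*

By infinite divisibility, the model with Lévy measure $\nu$ is what remains of the model with Lévy measure $(1+\delta)\nu$ after a random fraction of the clusters has been disclosed. The family of models thus carries its own supply of side information.

The true boundary condition holds only $O(R^{d-1})$ bits. If it improved our estimates at a fixed fraction of the sites, its conditional entropy given the data would grow at a rate of order $R^d$ with $\delta$. It must therefore stop helping at some $\delta=O(1/R)$. Such a change moves the expected number of clusters by $O(R^{d-1})$, while their standard deviation is of order $R^{d/2}$. When $d\le2$ the change cannot be reliably detected, and we show that it cannot destroy a real advantage. So there was no advantage at $\delta=0$. This comparison of surface with fluctuation goes back to Imry and Ma (1975) and Aizenman and Wehr (1990).

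## 3 Example: A Gamma Field with Periodic Data

Take $d=2$ and the square grid graph with spacing $1/4$. Give each vertex the square *cell* of side $1/4$ centred on it. Let $k(x,s)=1$ if $s$ lies in the cell of an endpoint of the edge whose midpoint is closest to $x$ in Euclidean distance, and let $k=0$ otherwise. Let $\nu_s(du)=16\alpha u^{-1}e^{-u}du$. Conditions (L1)–(L4) hold.

**Proposition 1** *Let $y$ be the set of edge midpoints in $W$. If $\alpha$ is small enough, then for every cube with $Q^1\subset W$ the quantity $I(Q,y)$ is at least one eighth of the number of deep sites.*

*Proof.* Place the same model and data on a large torus $\mathbb T$ of even side that contains $Q^2$. After a common rescaling, the cell masses $g_z$ have posterior density proportional to $\prod_{z\sim z'}(g_z+g_{z'})$ with respect to independent $\mathrm{Ga}(\alpha,1)$ laws. Call $z$ *heavy* if $g_z>\alpha^2$ and *light* otherwise. Call a face *bad* unless its four corners alternate between heavy and light.

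A symmetric nearest-neighbour law is reflection positive in lines through vertices. The chessboard estimate (Fröhlich et al., 1978; Biskup, 2009) then bounds the probability that $j$ given faces are all bad by $\zeta^j$. Here $\zeta$ is the sum over bad patterns of $p^{1/|\mathbb T|}$, where $p$ is the probability that the pattern is repeated by reflection over all of $\mathbb T$, and $|\mathbb T|$ counts vertices.

Requiring $g_z\ge1$ on the even vertices shows that the normalizing constant is at least $(c\alpha^2)^{|\mathbb T|/4}$. A bad pattern has at least three heavy corners or two adjacent light ones. Use $g+g'\le(1+g)(1+g')$, except on edges with two light ends, where $g+g'\le2\alpha^2$. The weight per four vertices is then at most $C\alpha^3\log^3(1/\alpha)$ in the first case and $C\alpha^4$ in the second. So $\zeta\to0$ as $\alpha\to0$.

Good faces that share an edge belong to the same checkerboard. By the Peierls count of separating contours, for small $\alpha$ any two faces are good and belong to the same checkerboard with probability at least $0.9$. Translation invariance gives $\mathrm P(z\text{ heavy})\in[0.45,0.55]$. The indicators of heaviness at any two vertices of equal parity therefore have covariance greater than $1/8$.

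Choose one of their cells inside a deep site $v$ and the other outside $Q^1$. By the Markov property and (3), the covariance is at most the mean, over the torus law of $A_Q$, of $\|\pi_v(\cdot\mid(y\cap Q)\setminus A_Q)-\pi_v(\cdot\mid y)\|$. Sum over $v$. $\square$

## 4 Inhomogeneous Fields and Data from the Model

From now on $Y$ is generated by the model. We consider two settings.

- **(P)** $d\le2$. The kernel and Lévy measure are arbitrary subject to (L1)–(L4), and the bounds depend on them only through $M$.
- **(H)** $d$ is arbitrary, $k(x,s)=k_0(x-s)$ and $\nu_s=a\nu_0$, with $M$ independent of $W$. The intensity $a>0$ lies outside a countable set determined by $k_0$ and $\nu_0$. The bounds may depend on $k_0,\nu_0,a$.

For $B\subset Y\cap Q$, compare the probabilities that $B$ is a cluster with and without knowledge of the boundary condition:
$$\rho^+(B)=\mathrm P(B\in\Xi\mid Y\cap Q,A_Q),\qquad\rho^-(B)=\mathrm P(B\in\Xi\mid Y\cap Q).$$
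Set
$$G(Q)=\mathrm E\sum_{B\subset Y\cap Q}\big(\rho^+(B)-\rho^-(B)\big)^2 .$$

**Theorem 1** *In setting (P), every cube of side $R\ge4$ satisfies*
$$G(Q)\le\frac{CR^d}{\sqrt{\log\log R}}.$$
*In setting (H), $G(Q)/R^d\to0$ as $R\to\infty$, uniformly over $W$ and over cubes with $Q^1\subset W$.*

The next result passes from single clusters to entire local configurations, and from the true boundary condition to the worst one. Proposition 1 shows that it has no analogue for arbitrary data.

**Theorem 2** *In setting (P) or (H), for every $\epsilon>0$ there is an $R_0$, independent of $W$, such that $\mathrm E\,I(Q,Y)\le\epsilon R^d$ for all cubes of side $R\ge R_0$.*

The sampler we analyse is the usual data augmentation scheme, with the cluster locations redrawn in each sweep as in Bush and MacEachern (1996). All draws are taken to be exact, so truncation of the ILM series is ignored.

**Algorithm (one Gibbs sweep, from $\Xi_j$ to $\Xi_{j+1}$):**

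- Draw $X^*$ by the ILM method.
- Draw a parent for each cluster of $\Xi_j$, and form $X_j$ as in (3).
- Independently for each $x\in Y$, draw $s'_x$ from $k(x,s)X_j(ds)$, normalized.
- Let $\Xi_{j+1}$ group together the points with equal values of $s'_x$.

**Theorem 3** *In setting (P) or (H), let $\epsilon>0$ and $M'<\infty$. There is an $m_0$, independent of $W$, with the following property. Let $\Xi_0$ be any initial partition, possibly random and dependent on the data, such that*
$$\mathrm E\log\big(1/\pi(\Xi_0\mid Y)\big)\le M'|W|.$$
*Then for all $m\ge m_0$:*

*(i) If $\lambda_{j,v}$ is the law, given $(Y,\Xi_0)$, of the clusters of $\Xi_j$ that meet $v^\ell$, then*
$$\frac1{m|W|}\sum_{j<m}\sum_v\mathrm E\big\|\lambda_{j,v}-\pi_v(\cdot\mid Y)\big\|\le\epsilon .$$

*(ii) For each site $v$ let $f_v$, with $|f_v|\le1$, be a function of the data, the clusters meeting $v^\ell$, and the field on $v^{\ell-1}$. Then*
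$$\frac1{|W|}\sum_v\mathrm E\Big(\frac1m\sum_{j<m}f_v(\Xi_j,X_j)-\mathrm E[f_v(\Xi,X)\mid Y]\Big)^2\le\epsilon .$$

By (4) and (5), the partition into singletons is an admissible start. Part (ii) concerns the output of a single run. It covers, for example, a map of the posterior probabilities that $\Lambda$ exceeds a threshold.

### 4.1 Examples: Gamma, Generalized Gamma, Beta Fields

Suppose that (L1) holds and that $\int k(x,s)\,ds$ is bounded below on $W$. Let $\alpha(s)$ and $\beta(s)$ be measurable and bounded above and away from zero.

For the Lévy density $\alpha(s)u^{-1-\sigma(s)}e^{-u/\beta(s)}$ with $0\le\sigma(s)\le\sigma_0<1$,
$$\frac{\kappa_{j+1}(s)}{\kappa_j(s)}=\frac{j-\sigma(s)}{1/\beta(s)+\bar k(s)}\le j\beta(s).$$
This is (L3), and (L2) and (L4) are immediate. The case $\sigma\equiv0$ is the inhomogeneous gamma field. For the beta field, with Lévy density $\alpha(s)\beta(s)u^{-1}(1-u)^{\beta(s)-1}$ on $(0,1)$, the ratio is at most 1. A point mass for $\nu_s$ gives Neyman–Scott processes such as the Matérn cluster process, which are also covered.

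## 5 Comparisons with Earlier Work

### 5.1 Convergence of Mixture Samplers

For a fixed data set, Petrone et al. (1999) bound the convergence rate of Gibbs samplers for Dirichlet mixtures, and Møller (2003) studies the ergodicity of conditional simulation for shot noise Cox processes. Mou et al. (2019) obtain polynomial mixing for power posteriors in symmetric two-component mixtures. Ascolani et al. (2025) derive scaling limits for finite mixtures, and Franzolini and Gaffi (2026) bound the cost of an iteration of Dirichlet process slice samplers. None of these results is uniform over growing spatial regions, in which the number of interacting clusters is proportional to the area.

The entropy dissipation argument in Appendix 3 follows Holley (1971). Liu et al. (2024) use a related argument to obtain guarantees for chains that have not mixed. Such arguments give local equilibrium. Theorem 2 is what identifies that equilibrium with the posterior.

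### 5.2 Rounding of Phase Transitions

Aizenman and Wehr (1990) proved that independent random fields remove first-order transitions from planar spin systems. Dario et al. (2024) made this quantitative, with iterated logarithmic rates and a selection of scales like the one we use. For general systems those conclusions concern spatial averages of the perturbed observable, in which effects at different sites may cancel.

Here the disorder is a point pattern generated by the system itself, and no external field is added. The Bayesian structure also excludes cancellation, since $I(Q,Y)$ is a sum of total variation distances. In physics, a connection between random pinning and random-field systems was proposed by Cammarota and Biroli (2013).

### 5.3 Side Information and Conditional Ergodicity

Differentiating a conditional entropy with respect to the amount of side information is an established method (Montanari, 2008). El Alaoui and Montanari (2021) used it to prove the optimality of local estimators on amenable graphs. Averaging over the amount of information leaves exceptional parameter values, as in our setting (H). In setting (P) there are none.

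Rebeschini and van Handel (2015) showed that conditioning on noisy observations can create long-range order in a planar field of independent spins, even for data from the model. They conjectured that observations without hidden symmetries cannot do so. Theorem 1 is a positive result of this kind for Poisson/Lévy models, with infinite divisibility taking the place of an observability assumption.

## 6 Conclusions

Under (L1)–(L4), a correctly specified planar Poisson/Lévy model has a posterior that is locally insensitive to boundary conditions at nearly all sites. Its Gibbs sampler needs only a bounded number of sweeps to reach a given site-averaged accuracy, however large the region. Both facts rest on the infinite divisibility of the prior, the same property that makes the ILM construction possible.

We do not know whether the exceptional set in (H) can be nonempty when $d\ge3$, or whether a number of sweeps polynomial in $1/\epsilon$ suffices in the plane.

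## Appendix 1: Proof of Theorem 1

Define the quadratic risks
$$b^\pm(Q)=\mathrm E\sum_{B\subset Y\cap Q}\big(1_{B\in\Xi}-\rho^\pm(B)\big)^2,$$
so that $G=b^--b^+$. For $p,p'\in[0,1]$ we have $(p-p')^2\le p+p'$, and a partition has no more blocks than points. Every sum of squared differences of cluster probabilities or indicators is therefore at most $2|Y\cap Q|$. In particular $b^\pm(Q)\le CR^d$.

Divide $Q$ into cubes $q$ of side $r$. Disclosing all clusters not contained in any $q$ reduces the first risk. For the second, we may use the predictors of the separate cubes $q$ and predict zero for every other set $B$. This gives
$$b^+(Q)\ge\sum_qb^+(q),\qquad b^-(Q)\le\sum_qb^-(q)+CR^d/r.\tag{6}$$

For $1\le a\le3$, let $\mathrm P_a$ be the law under which the intensity $\mu_Q$ of $\Xi_Q$ is multiplied by $a$ and the other clusters are unchanged. A subscript $a$ refers to this law. Both $b_a^+$ and $b_a^-$ are nondecreasing in $a$. Indeed, the process at a larger value is the process at a smaller value plus independent clusters, and disclosing the added clusters reduces the risk to exactly that at the smaller value.

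**Lemma 1** *For $0<\delta\le1$,*
$$G(Q)\le b^+_{1+\delta}(Q)-b^+_1(Q)+CR^{d-1}/\delta .$$

*Proof.* Let $p(A)$ be the density of the point process $A_Q$, which is independent of $\Xi_Q$. Let $Z_a$ be $Z$ with $w$ replaced by $aw$, and put $\bar Z_a(y)=\sum_{A\subset y}p(A)Z_a(y\setminus A)$. With $y=Y\cap Q$, Bayes' formula gives
$$\mathrm P_a(A_Q=A\mid y)=\frac{p(A)Z_a(y\setminus A)}{\bar Z_a(y)}$$
and
$$\rho_a^+(B)=aw(B)\frac{Z_a(Y^Q\setminus B)}{Z_a(Y^Q)}1_{B\subset Y^Q},\qquad\rho_a^-(B)=aw(B)\frac{\bar Z_a(y\setminus B)}{\bar Z_a(y)}.\tag{7}$$
Let $\phi_a\ge0$ be minus the logarithm of the first expression, evaluated at $A=A_Q$. Then $H(a)=\mathrm E_a\phi_a$ is the conditional entropy of $A_Q$. Since $A_Q\subset Y\cap\partial Q$,
$$0\le H(a)\le\mathrm E_a|Y\cap\partial Q|\log2\le CR^{d-1}.$$

We have $|\partial_a\phi_a|\le|y|$. Also $\mathrm E_a\partial_a\phi_a=0$, because conditional probabilities sum to one. The first fact gives $\mathrm E_3\phi_a<\infty$, and so permits termwise differentiation of the Poisson series for $H$ on $[1,2]$. Differentiating and applying the Mecke formula (Last and Penrose, 2017) gives
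$$aH'(a)=\mathrm E_a\sum_{B\in\Xi_Q}\big[\phi_a(\Xi)-\phi_a(\Xi\setminus\{B\})\big].$$
By (7), the term in brackets equals $\log(\rho_a^+(B)/\rho_a^-(B))$. Condition on $(y,A_Q)$ and use $\mathrm E_a\sum\rho_a^+=\mathrm E_a\sum\rho_a^-$ to obtain
$$aH'(a)=\mathrm E_a\sum_B\Big[\rho_a^+\log\frac{\rho_a^+}{\rho_a^-}-\rho_a^++\rho_a^-\Big]\ge\tfrac12G_a(Q).$$
The inequality holds term by term for numbers in $[0,1]$.

The mean value theorem now gives an $a\in(1,1+\delta)$ with $G_a(Q)\le CR^{d-1}/\delta$. By monotonicity,
$$b_1^-\le b_a^-=b_a^++G_a\le b^+_{1+\delta}+CR^{d-1}/\delta.\qquad\square$$

**Lemma 2** *If $Q$ is divided into cubes $q$ of side $r$, then for $0<\delta\le1$,*
$$b^+_{1+\delta}(Q)-b^+_1(Q)\le Ce^{C\delta^2R^d}R^{d/2}\Big[r^{d/2}+\Big(b^+(Q)-\sum_qb^+(q)\Big)^{1/2}\Big].$$

*Proof.* Let $S=\sum_B(1_{B\in\Xi}-\rho_1^+(B))^2$, which is a function of $\Xi_Q$. The predictor $\rho_1^+$ is also available under $\mathrm P_{1+\delta}$, so $b^+_{1+\delta}\le\mathrm E_{1+\delta}S$. The likelihood ratio of $\mathrm P_{1+\delta}$ to $\mathrm P_1$ has second moment $\exp(\delta^2|\mu_Q|)$, where the total mass $|\mu_Q|$ is at most $CR^d$. The Cauchy–Schwarz inequality gives
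$$b^+_{1+\delta}-b_1^+\le e^{C\delta^2R^d}(\operatorname{Var}S)^{1/2},$$
with the variance taken under $\mathrm P_1$.

Let $\rho'$ be the predictor that also knows all clusters not contained in any $q$, and let $S'$ be its loss. Then $S'$ is a sum of independent terms, one for each $q$, bounded by $2|Y\cap q|$. By (1), $\operatorname{Var}S'\le CR^dr^d$.

Put $D=\sum_B(\rho'-\rho_1^+)^2$ and $n=|Y\cap Q|$. Orthogonality gives $\mathrm ED=b^+(Q)-\sum_qb^+(q)$. Moreover,
$$(S-S')^2\le D\big(\sqrt S+\sqrt{S'}\big)^2\le8nD\le16(\mathrm En)D+64(n-\mathrm En)^2 .$$
The last step separates the cases $n\le2\mathrm En$ and $n>2\mathrm En$, using $D\le2n$ in the second. Hence $\operatorname{Var}S\le CR^d(r^d+\mathrm ED)$. $\square$

*Setting (P).* We may assume that $R=2^J$ is large. Put $h=\lfloor\sqrt J\rfloor$ and $r_i=2^{ih}$ for $0\le i\le h$. By (6), the quantity $R^{-d}\sum_qb^+(q)$, summed over the subcubes of side $r_i$, is nondecreasing in $i$ and bounded by $C$. For some $i\ge1$ its increment from $i-1$ to $i$ is therefore at most $C/h$.

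Apply Lemmas 1 and 2 to every subcube of side $r_i$, with finer side $r_{i-1}$ and with $\delta=t/r_i$, where $0<t\le r_i$. Because $d\le2$, we have $\delta^2r_i^d\le t^2$. Summing with the help of (6) and the Cauchy–Schwarz inequality yields
$$\frac{G(Q)}{R^d}\le\frac C{r_i}+\frac Ct+Ce^{Ct^2}\big(2^{-h/2}+h^{-1/2}\big).$$
Take $t=c\sqrt{\log h}$, with $c$ so small that $e^{Ct^2}\le h^{1/4}$. This proves the stated bound.

*Setting (H).* When $Q^1\subset W$, the ratio $b^+(Q)/R^d$ depends only on $R$ and the intensity $a$. Call it $\gamma_R(a)$. By (6) it increases with $R$ to a finite limit $\gamma(a)$, which is nondecreasing in $a$. Lemma 1 gives
$$G(Q)/R^d\le\gamma\big(a(1+\delta)\big)-\gamma_R(a)+C/(\delta R).$$
Let $R\to\infty$ and then $\delta\to0$. The right side tends to zero unless $a$ is one of the countably many discontinuities of $\gamma$. These form the exceptional set in (H). $\square$

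## Appendix 2: Proof of Theorem 2

For $v$ deep in $Q$, write $\pi_v^{+,Q}=\pi_v(\cdot\mid Y^Q)$. Write $\pi_v^{-,Q}$ for the law of the clusters meeting $v^\ell$ given only $Y\cap Q$. Put
$$\Delta_Q=\sum_{v\text{ deep in }Q}\|\pi_v^{+,Q}-\pi_v^{-,Q}\|.$$

**Lemma 3** *For each integer $t\ge1$ there is a constant $C_t$ such that*
$$\mathrm E\Delta_Q\le R^d\big[C/t+C_t(G(Q)/R^d)^{1/2}\big].$$

*Proof.* Fix a deep site $v$. Let $U$ be the class of finite sets of diameter at most 1 that meet $v^\ell$, so $\mu(U)\le C$. Put
$$g_v=\mathrm E\sum_{B\in U}(\rho^+(B)-\rho^-(B))^2,\qquad F(y,A)=1_{\{|y\cap v^{\ell+1}|\le t\}}\sum_{B\in U}|\rho^+(B)-\rho^-(B)|,$$
where the sums are over subsets of the data, and $F$ is computed from (7) with data $y$ and boundary condition $A$. Then $\sum_vg_v\le CG(Q)$ and $\mathrm EF(Y\cap Q,A_Q)\le(2^tg_v)^{1/2}$.

Except on an event of probability at most $C/t$, there are at most $t$ points in $v^{\ell+1}$. In that case inclusion–exclusion bounds $\|\pi_v^{+,Q}-\pi_v^{-,Q}\|$ by $C_t$ times the largest value of
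$$|\rho^+(B_1,\dots,B_j)-\rho^-(B_1,\dots,B_j)|$$
over disjoint $B_1,\dots,B_j\in U$ with $j\le t$. Here $\rho^\pm(B_1,\dots,B_j)$ is the conditional probability that all these sets are clusters.

As in (7), each of these probabilities is a product whose $i$th factor is $\rho^\pm(B_i)$, computed after deleting $B_1,\dots,B_{i-1}$ from the data. Telescoping the two products bounds the largest difference by
$$\sum_{i\le t}\ \sum_{B_1,\dots,B_{i-1}\in U}\rho^+(B_1,\dots,B_{i-1})\,F\big((Y\cap Q)\setminus(B_1\cup\dots\cup B_{i-1}),A_Q\big).$$
By the multivariate Mecke formula, the expectation of this sum is $\sum_{i\le t}\mu(U)^{i-1}\,\mathrm EF$. Sum over $v$ and apply the Cauchy–Schwarz inequality. $\square$

Fix $\epsilon>0$. By Theorem 1 and Lemma 3 we can choose $r\ge2$ such that $\mathrm E\Delta_q\le\epsilon r^d$ for every cube $q$ of side $r$ with $q^1\subset W$. We also take $r$ so large that at most a fraction $\epsilon$ of the sites of $q$ are not deep.

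Divide $Q$ into cubes of side $r$, keep those that do not meet $\partial Q$, and let $\Delta$ be the sum of their $\Delta_q$. Each $\Delta_q$ lies in $[0,r^d]$ and depends only on the clusters that meet $q$. The cubes thus fall into $2^d$ parity classes, within each of which the $\Delta_q$ are independent. By Hoeffding's inequality, the event $\mathcal B=\{\Delta>2\epsilon R^d\}$ satisfies
$$\mathrm P(\mathcal B)\le2^de^{-\eta R^d},\qquad\eta=\eta(\epsilon,r,d)>0 .$$

Now fix $Y$ and any $A\subset Y\cap\partial Q$. Let $\mathcal E_A$ be the event that all points of $A$ are singletons and that no cluster meets both $Q$ and its complement. Given $Y$ and $\mathcal E_A$, the partition of $(Y\cap Q)\setminus A$ has law $\pi(\cdot\mid(Y\cap Q)\setminus A)$. The event $\mathcal E_A$ occurs whenever all points of $Y\cap\partial Q$ are singletons. Hence (4) gives, for all $A$ at once,
$$\mathrm P(\mathcal E_A\mid Y)\ge e^{-\Sigma},\qquad\Sigma=\sum_{x\in Y\cap\partial Q}\log(M^3n_x).$$

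For a retained cube $q$, the event $\mathcal E_A$ is determined by the clusters not contained in $q$. The Markov property therefore shows that, for $v$ deep in $q$,
$$\pi_v(\cdot\mid(Y\cap Q)\setminus A)=\mathrm E[\pi_v^{+,q}\mid Y,\mathcal E_A].$$
Since $\pi_v^{-,q}$ is a function of $Y$, convexity gives
$$\sum_q\sum_{v\text{ deep in }q}\big\|\pi_v(\cdot\mid(Y\cap Q)\setminus A)-\pi_v^{-,q}\big\|\le\mathrm E[\Delta\mid Y,\mathcal E_A]\le2\epsilon R^d+R^d\min\{1,e^\Sigma\mathrm P(\mathcal B\mid Y)\}.$$
The right side does not involve $A$. By (5), $\mathrm E\Sigma\le CR^{d-1}$, so the minimum has expectation at most
$$\mathrm P(\Sigma>\eta R^d/2)+2^de^{-\eta R^d/2}\le\frac C{\eta R}+2^de^{-\eta R^d/2}.$$

Similarly $\pi_v(\cdot\mid Y)=\mathrm E[\pi_v^{+,q}\mid Y]$, so the sum of $\|\pi_v(\cdot\mid Y)-\pi_v^{-,q}\|$ over the same sites has expectation at most $\epsilon R^d$. The remaining sites number at most $(\epsilon+Cr/R)R^d$. Altogether $\mathrm E\,I(Q,Y)\le5\epsilon R^d$ for all large $R$. $\square$

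## Appendix 3: Proof of Theorem 3

In Steps 1–3 we condition on $(Y,\Xi_0)$. We write $\pi$ for the joint posterior of the field and the parent locations $\mathbf s=(s_x)_{x\in Y}$, and also for its marginals. Almost surely $\mathbf s$ determines the partition.

**Step 1: entropy dissipation.** Let $K_j$ be the relative entropy of the law of $\Xi_j$ with respect to $\pi$. Thus $K_0=\log(1/\pi(\Xi_0\mid Y))$. Let $\mathbf s$ be the parent locations drawn along with $X_j$. The pair $(\mathbf s,X_j)$ also has relative entropy $K_j$.

By the chain rule, $K_j$ is the relative entropy of $X_j$ plus a term $D_j$. This term is the mean relative entropy of the law of $\mathbf s$ given $X_j$ with respect to $\pi(\cdot\mid X_j)$. By data processing, the relative entropy of $X_j$ is at least $K_{j+1}$. Hence $K_j\le K_0$ and
$$\sum_jD_j\le K_0.\tag{8}$$

Tile as much of $W$ as possible with cubes $Q$ of side $R\ge4$. Let $e_Q$ be the total variation distance between the laws of $(\mathbf s_{Y\cap Q^1},X_j)$ and $(\mathbf s'_{Y\cap Q^1},X_j)$, where $\mathbf s'$ is the next draw of the locations. The law $\pi(\cdot\mid X_j)$ is a product, and the sets $Q^1$ within a parity class are disjoint. Superadditivity of relative entropy and Pinsker's inequality give
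$$\sum_Qe_Q^2\le2^dD_j.\tag{9}$$

**Step 2: local updates.** For $x\in Y\cap Q$, define a kernel $T_x$ as follows: draw $X$ from $\pi(\cdot\mid\mathbf s)$, and then redraw only $s_x$ from $k(x,s)X(ds)/\Lambda(x)$. This kernel preserves $\pi$. It involves only points within distance 1 of $x$, so it acts on $\mathbf s_{Y\cap Q^1}$.

Let $\lambda$ be the law of $\mathbf s_{Y\cap Q^1}$ at sweep $j$. Redrawing the $x$ coordinate given $X_j$ leaves the law of $(\mathbf s'_{Y\cap Q^1},X_j)$ unchanged. Also $X_j$ has conditional law $\pi(\cdot\mid\mathbf s)$ given $\mathbf s$. Therefore
$$\|\lambda T_x-\lambda\|\le2e_Q.\tag{10}$$

Next we minorize $T_x$. Given $\mathbf s$, write $\Lambda(x)=\Lambda^*+\sum_Bu_Bk(x,s_B)$, where $\Lambda^*=\int k(x,s)X^*(ds)$. By (L3), $\mathrm E[u_B\mid\mathbf s]\le M|B|$. The sum over $B$ thus has mean at most $M^2n_x$, and it is independent of $X^*$. By Jensen's inequality, the law of the new $s_x$ dominates the measure
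$$\mathrm E\Big[\frac{k(x,s)X^*(ds)}{\Lambda^*+M^2n_x}\Big],$$
which does not depend on $\mathbf s$. By the Cauchy–Schwarz inequality, its mass is at least
$$\frac{(\mathrm E\Lambda^*)^2}{\mathrm E[\Lambda^*(\Lambda^*+M^2n_x)]}\ge\frac c{n_x}.$$
Here we used $\mathrm E\Lambda^*=w(\{x\})\in[1/M,M^2]$ and $\mathrm E(\Lambda^*)^2\le C$.

**Step 3: local equilibrium.** Suppose that $|Y\cap Q^1|\le t$, and let $T$ be the product of the $T_x$ over $x\in Y\cap Q$. It fixes the coordinates outside $Q$. With probability at least $\vartheta=(c/t)^t$, it replaces those inside $Q$ by a draw that does not depend on the current state.

Let $\Pi_Q$ be the kernel that redraws the inside coordinates from their posterior law given the outside ones. It also acts on $\mathbf s_{Y\cap Q^1}$, and $\lambda\Pi_QT=\lambda\Pi_Q$. The laws $\lambda$ and $\lambda\Pi_Q$ have the same outside marginal, so $T$ contracts their distance by the factor $1-\vartheta$. With (10), this gives
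$$\|\lambda-\lambda\Pi_Q\|\le\vartheta^{-1}\|\lambda-\lambda T\|\le2t\,\vartheta^{-1}e_Q.\tag{11}$$

After $\Pi_Q$ is applied, the density of $\mathbf s$ with respect to $\pi$ depends only on the outside coordinates. By the Markov property, the law of $\Xi_Q$ is then a mixture of the laws $\pi(\cdot\mid(Y\cap Q)\setminus A)$ over $A\subset Y\cap\partial Q$. It follows that, whatever the number of points,
$$\sum_{v\text{ deep in }Q}\|\lambda_{j,v}-\pi_v(\cdot\mid Y)\|\le I(Q,Y)+R^d\big(1_{\{|Y\cap Q^1|>t\}}+2t\,\vartheta^{-1}e_Q\big).$$

**Step 4: part (i).** Sum over $Q$, average over $j<m$, and take expectations. By (1), (8), (9) and the Cauchy–Schwarz inequality, the left side of (i) is at most
$$\max_Q\frac{\mathrm E\,I(Q,Y)}{R^d}+\frac CR+\frac{dR}N+\frac{CR^d}t+Ct\,\vartheta^{-1}\Big(\frac{R^dM'}m\Big)^{1/2}.$$
The second and third terms account for sites that are not deep or not covered by the tiling. Use Theorem 2 to choose $R$, and then choose $N_0$, $t$ and $m_0$ in that order. The bound is then below $\epsilon$ for $N\ge N_0$ and $m\ge m_0$.

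If $N<N_0$, apply Steps 1–3 with the single block $W$ in place of $Q$. Then $\lambda\Pi_W=\pi$, so (11) applies to every site and only the last two terms remain, with $R^d$ replaced by $N_0^d$. This proves (i).

**Step 5: part (ii).** A partition of positive posterior probability is specified by naming, for each point, a representative of its block. There are therefore at most $\prod_xn_x$ such partitions. The mean of $\log(1/\pi(\Xi_i\mid Y))$ given $(Y,\Xi_0)$ is $K_i$ plus the entropy of $\Xi_i$. By (5) and $K_i\le K_0$,
$$\mathrm E\log\big(1/\pi(\Xi_i\mid Y)\big)\le(M'+C)|W|\qquad\text{for all }i.$$
So part (i) applies to the chain restarted at any $\Xi_i$, with the same $m_0$ for all $i$.

Put $\tilde f_{v,j}=f_v(\Xi_j,X_j)-\mathrm E[f_v(\Xi,X)\mid Y]$, so that $|\tilde f_{v,j}|\le2$. For $j>i$, condition on the history of the chain through $\Xi_{i+1}$. By (3),
$$|\mathrm E\tilde f_{v,i}\tilde f_{v,j}|\le4\,\mathrm E\big\|\lambda^{(i+1)}_{j,v}-\pi_v(\cdot\mid Y)\big\|,$$
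where $\lambda^{(i+1)}_{j,v}$ is the local law at sweep $j$ given $(Y,\Xi_{i+1})$. Expand the square in (ii) and apply (i) to each restarted chain. The left side of (ii) is at most $4/m+8\epsilon$. Since $\epsilon$ is arbitrary, the proof is complete. $\square$
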